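# Exact Learning of a Single-Peaked Axis from Election Tallies

Claude

*Autonomous unpublished manuscript*

## Abstract

Elections are often reported as tallies, which record how many voters put each candidate in each position. We ask whether the tally of $n$ independent, uniformly random single-peaked votes over $m\ge4$ candidates identifies the underlying axis. The expected tally does not, but sampling noise makes identification possible. For all $n\ge5$, the probability of failure is $n^{-\Theta(\min\{m,\log n\})}$, whereas for $n\le4$ it tends to $1$ as $m$ grows. In particular, a small failure probability $\delta$ is reached at $2^{\Theta(\sqrt{\log(1/\delta)})}$ votes whenever $m\ge\sqrt{\log(1/\delta)}$. We also show that it is NP-complete to decide whether an arbitrary tally comes from a single-peaked election.

## 1. Introduction

A historian is studying an election held by a long-dissolved society. She knows that its members were divided over a single issue, and she wants to find out how the candidates were ordered on it. The ballots were destroyed after the count. What survives is the clerk's sheet, which shows how often each candidate was ranked first, second, and so on. Can she recover the order?

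With the ballots in hand, she could use a result of Kraiczy & Elkind (2022). They show that $\Theta(\log\frac1\delta)$ uniformly random single-peaked votes identify the axis with probability $1-\delta$, and that four votes already do so with probability bounded away from zero. Neither bound depends on the number of candidates.

Tallies are a natural kind of data, since they determine the outcome of every positional scoring rule. However, they appear ill-suited to this task. Under the uniform distribution, the $k$-th candidate from the left and the $k$-th candidate from the right have the same expected tally. Hence estimating expectations, however accurately, cannot reveal which candidates are on the same side. If the axis can be identified, it must be from the fluctuations.

### 1.1. Our Contribution

Let $\varepsilon(n,m)$ be the probability that the tally of $n$ independent, uniformly random single-peaked votes over $m\ge4$ candidates fails to determine the axis up to reversal.

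We first show that the critical number of votes is five. If $n\le4$, then $\varepsilon(n,m)\to1$ as $m\to\infty$ (Theorem 4.1). For each $n\ge5$, the probability of success is bounded away from zero uniformly in $m$ (Theorem 4.5).

We then determine the order of $\log\varepsilon(n,m)$ for all $n\ge5$ and $m\ge4$ (Theorem 5.1):
$$\varepsilon(n,m)=n^{-\Theta(\min\{m,\log n\})}.$$
For $\delta<1/8$, the sample size needed for failure probability $\delta$ is therefore
$$2^{\Theta\left(\sqrt{\log(1/\delta)}\,+\,\log(1/\delta)/m\right)}.$$
Thus losing the ballots raises the critical number of votes by only one, but makes high confidence cost more than any power of $\log\frac1\delta$. Also, the problem is easier with many candidates than with few. We do not optimize the constants.

Finally, we consider computation. For sufficiently large $n$, an algorithm using $O(m^2)$ arithmetic operations finds the axis from a random tally with probability $1-n^{-\Omega(1)}$. In contrast, deciding whether an arbitrary tally admits any axis is NP-complete (Theorem 6.1).

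### 1.2. Related Work

Our notion of identification and the use of random walks follow Kraiczy & Elkind (2022), who build on the sampling procedure of Walsh (2015). Their analysis rests on a result of Doignon & Falmagne (1994): a single-peaked profile admits a second axis exactly when all its votes have the same set of top $s$ candidates for some $1<s<m$. This event, called a *fault*, is not the only source of ambiguity for tallies. Our algorithm fills the axis from the outside in, as do those of Doignon & Falmagne (1994) and Escoffier et al. (2008).

Tallies are also known as position matrices, and their normalized versions as frequency matrices. They underlie the map of elections (Szufa et al., 2020). Boehmer et al. (2022) compute the expected frequency matrix of the uniform single-peaked distribution. Boehmer et al. (2023) decide in polynomial time whether a frequency matrix is realizable on a *given* axis. Theorem 6.1 shows that this assumption cannot be dropped unless P = NP. For matrices of pairwise majority margins, Spanjaard & Weng (2016) give a polynomial-time recognition algorithm. We know of no earlier work on when a tally determines the axis.

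## 2. Preliminaries

Let $A$ be a set of $m\ge4$ candidates. *Votes* and *axes* are linear orders on $A$, and a *profile* is a list of $n$ votes. A vote is *single-peaked* on an axis $\lhd$ if, for every $s$, its top $s$ candidates form an interval of $\lhd$. Among any three candidates, such a vote never ranks the middle one last. We number the *places* on an axis from $1$ to $m$. Logarithms are to base $2$.

### 2.1. Tallies

The *height* of a candidate in a vote is its position counted from the bottom. The *tally* of a profile is the matrix $X$ in which $X(c,r)$ is the number of votes giving candidate $c$ height $r$. Put
$$Z(c,r)=\sum_{r'\le r}X(c,r'),\qquad Y(c,s)=n-Z(c,m-s).$$
Thus $Y(c,s)$ is the $s$-approval score of $c$. Let $\mathrm{low}(c)$ and $\mathrm{high}(c)$ be the least and greatest $r$ with $X(c,r)>0$.

An axis is *compatible* with $X$ if some profile single-peaked on it has tally $X$. The tally *identifies* $\lhd$ if $\lhd$ and its reverse are the only compatible axes. Throughout, the true axis is $a_1\lhd\dots\lhd a_m$, and $b_j=a_{m+1-j}$.

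**Example 2.1.** The votes $a_1\succ\dots\succ a_m$ and $a_m\succ\dots\succ a_1$ determine the axis. In their tally, however, $a_k$ and $b_k$ have equal rows, so any of these pairs can be exchanged on the axis. The same happens for the profile that contains every single-peaked vote once.

### 2.2. Random Votes

A *walk* is an infinite sequence of independent fair steps, each either left or right. It generates a vote as follows. For $r<m$, step $r$ removes the leftmost or the rightmost remaining candidate, which receives height $r$. The resulting vote is uniform among those single-peaked on $\lhd$ (Walsh, 2015). We use $n$ independent walks. Among the first $r$ steps of walk $k$, let $L^k_r$ be the number of left steps and $R^k_r=r-L^k_r$ the number of right steps.

Write $\mathrm{Bin}(N)$ for the number of heads in $N$ fair tosses. We use the standard bounds
$$\max_x\mathbb P(\mathrm{Bin}(N)=x)\le\frac1{\sqrt{N+1}},\qquad \mathbb P(\mathrm{Bin}(2N)=N)\ge\frac1{2\sqrt N}.\tag{1}$$
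The first implies that, for all $q,N\ge1$,
$$\mathbb P(\text{the $q$-th left step occurs at time }N)\le\frac1{2\sqrt{\max\{N,q\}}}.\tag{2}$$

## 3. From Faults to Balanced Windows

We start with three constraints that a tally puts on an axis.

**Lemma 3.1.** *Let $c_1\lhd'\dots\lhd'c_m$ be compatible with $X$.*

*(a) In any interval of $\lhd'$, every candidate minimizing $\mathrm{low}$ is an end of that interval.*

*(b) For every $s\in[m]$ and every residue $\rho$, we have $\sum_{p\equiv\rho\ (\mathrm{mod}\ s)}Y(c_p,s)=n$.*

*(c) Suppose that for each $k\le T$ exactly two candidates have $\mathrm{low}=k$. Then these two occupy places $k$ and $m+1-k$.*

*Proof.* Take a profile with tally $X$ that is single-peaked on $\lhd'$. For (a), a vote that gives such a candidate its least height ranks it below the rest of the interval. For (b), the top $s$ candidates of a vote occupy $s$ consecutive places, one in each residue class. Part (c) follows from (a) by induction on $k$. ∎

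**Definition 3.2.** Let $i,j\ge0$ and $1\le i+j\le m-2$. The *window* $(i,j)$ is the interval from $a_{i+1}$ to $b_{j+1}$, and its *depth* is $t=i+j$. It is *balanced* if
$$Z(a_{i+1},r)=Z(b_{j+1},r)\quad\text{for all }r\le t.$$
It is *reversible* if it is balanced and some compatible axis agrees with $\lhd$ in all places outside the window but puts $b_{j+1}$ before $a_{i+1}$.

A fault is a balanced window for which all these counts are zero.

**Theorem 3.3.** *If the tally of a profile single-peaked on $\lhd$ does not identify $\lhd$, then some window is reversible.*

*Proof.* Let $c_1\lhd'\dots\lhd'c_m$ be a compatible axis other than $\lhd$ and its reverse. By Lemma 3.1(a), the two axes share an end. Reversing $\lhd'$ if necessary, we may assume that they agree in place $1$ or in place $m$. Let $x<y$ be the first and last places where they differ. Then $(x-1,m-y)$ is a window, of depth $t=m-(y-x+1)$.

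The candidates in this window form an interval of both axes. One that minimizes $\mathrm{low}$ is an end in both, so $a_x=c_y$ or $a_y=c_x$. In either case $\lhd'$ puts $a_y$ before $a_x$.

For $s\ge m-t$, each residue class modulo $s$ has at most one place in $[x,y]$. Comparing Lemma 3.1(b) for the two axes gives $Y(c_p,s)=Y(a_p,s)$ for all $p\in[x,y]$. Hence $Y(a_x,s)=Y(a_y,s)$ for all $s\ge m-t$, so the window is balanced. ∎

**Proposition 3.4.** *Given the tally of a profile that is single-peaked on $\lhd$ and has no balanced window, one can find $\lhd$, up to reversal, in $O(m^2)$ arithmetic operations.*

*Proof.* A candidate minimizing $\mathrm{low}$ is an end of the axis, and by symmetry we may call it $a_1$. Suppose all places outside a window of depth $t$ have been filled. Lemma 3.1(b) determines the scores $Y(\cdot,s)$, $s\ge m-t$, of the left end and of the right end of the window. These two lists differ. An unplaced candidate minimizing $\mathrm{low}$ is one of the ends, and its scores tell us which. If we keep a running sum for each modulus and residue, each placement takes $O(m)$ operations. ∎

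The next lemma bounds the probability that a deep window is balanced.

**Lemma 3.5.** *Let $(i,j)$ be a window of depth $t$.*

*(a) If it is balanced, then $\min_kL^k_t\le i\le\max_kL^k_t$.*

*(b) Fix the first $K\ge0$ steps of every walk arbitrarily, and suppose $\min\{i,j\}\ge K+t/8$. Then the window is balanced with probability at most $n^n(6/\sqrt t)^{\lceil n/2\rceil}$.*

*Proof.* (a) Suppose all $L^k_t>i$. Then every walk removes $a_{i+1}$ by time $t$ and before $b_{j+1}$. So $\mathrm{low}(a_{i+1})\le t$ and $\mathrm{low}(a_{i+1})<\mathrm{low}(b_{j+1})$, contradicting balance. The other case is symmetric.

(b) Put $\theta=3/\sqrt t$. We may assume $2\theta\le1$. A vote gives $a_{i+1}$ a specified height $r\le t$ only if step $r$ is the $(i+1)$-st left step or the $(m-i)$-th right step. Since $m-i>j$, bound (2), applied after time $K$, shows that this has probability at most $\theta$. The same holds for $b_{j+1}$. By (1), also $\mathbb P(L^k_t=i)\le\theta$.

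Join two votes if, for some $r\le t$, one gives height $r$ to $a_{i+1}$ and the other gives it to $b_{j+1}$. If the window is balanced, every isolated vote has $L^k_t=i$. Choose a rooted spanning tree in each component. There are at most $n^n$ possible forests, and one with $z$ isolated vertices has at least $(n-z)/2$ edges.

For a fixed forest, reveal parents before children. Each isolated vertex and each edge imposes an event of conditional probability at most $2\theta$. There are at least $\lceil n/2\rceil$ such events, and a union bound completes the proof. ∎

## 4. Identification from Few Votes

### 4.1. Four Votes Are Not Enough

**Theorem 4.1.** *If $n\le4$, then $\varepsilon(n,m)\to1$ as $m\to\infty$.*

For $n=4$ we will find two candidates with identical rows.

Consider walks 1 and 2. Call a step *up* if walk 1 goes left and walk 2 goes right, *down* if the opposite happens, and *flat* otherwise. These *types* have probabilities $\frac14,\frac14,\frac12$. A flat step has *sign* $+1$ if both walks go left, and $-1$ otherwise. Given the types, the signs are independent and fair. Put
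$$E_r=L^1_r-L^2_r,\qquad D_r=L^1_r+L^2_r-r.$$
Then $E$ depends only on the types, and $D_r$ is the sum of the signs up to time $r$. Each of $r+E_r$ and $r-E_r$ has independent increments in $\{0,1,2\}$ with mean $1$. Let $x_N$ and $y_N$ be the respective first times at which they are at least $N$.

Let $G_N$ be the following event, which depends only on the types:

1. Step $x_N$ is up, step $y_N$ is down, and $x_N+E_{x_N}=y_N-E_{y_N}=N$.
2. $N-3\sqrt N\le x_N<y_N\le N+3\sqrt N$.
3. There are at least $N/4$ flat steps before $x_N$, and at least $\sqrt N/2$ in $(x_N,y_N]$.

Tildes denote the same objects for walks 3 and 4. Let $H_N$ be the event that $G_N$ and $\tilde G_N$ hold and
$$D_{x_N}=\tilde D_{\tilde x_N},\qquad D_{y_N}=D_{x_N},\qquad \tilde D_{\tilde y_N}=\tilde D_{\tilde x_N}.\tag{3}$$

**Lemma 4.2.** *As $N\to\infty$, $\mathbb P(H_N)=\Theta(1/N)$. Moreover, $\mathbb P(H_N\mid\text{types})=O(1/N)$ uniformly.*

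*Proof.* We first show that $\mathbb P(G_N)$ is bounded below. By the central limit theorem for first passage times, $N-x_{N-3}\in[\sqrt N,2\sqrt N]$ with probability bounded below. With probability tending to $1$, at least $N/4$ flat steps occur by time $x_{N-3}$. At this time $r+E_r$ equals $N-3$ or $N-2$. With probability at least $1/8$ the next steps are, respectively, flat and up, or just up. This gives the requirements on $x_N$.

At time $x_N$, the process $r-E_r$ is then short of $N$ by $g=2(N-x_N)\in[2\sqrt N-4,4\sqrt N]$. By the strong Markov property and the law of large numbers, with probability tending to $1$ it reaches at least $N-3$ after $(1+o(1))g$ further steps, of which $(\frac12+o(1))g$ are flat. With probability at least $1/8$ it then lands on $N$ by a down step within two steps. So $\mathbb P(G_N)=\Omega(1)$, and $\tilde G_N$ is an independent copy of $G_N$.

Now fix types satisfying $G_N\cap\tilde G_N$. The equations (3) say that three sums of disjoint sets of fair signs vanish. These sums have $\Theta(N)$, $\Theta(\sqrt N)$ and $\Theta(\sqrt N)$ terms. All three numbers are even, because the number of flat steps up to time $r$ has the parity of $r\pm E_r$. By (1), the probability is $\Theta(N^{-1/2}N^{-1/4}N^{-1/4})$. ∎

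**Lemma 4.3.** *For $N'=N+d>N$, we have $\mathbb P(H_N\cap H_{N'})=O(1/(Nd))$.*

*Proof.* Let $\Phi$ count the flat steps in $(y_N,y_N+\lfloor d/3\rfloor]$, and define $\tilde\Phi$ likewise. These are independent copies of $\mathrm{Bin}(\lfloor d/3\rfloor)$, so $\mathbb E(1+\Phi)^{-1/2}=O(d^{-1/2})$.

Fix types satisfying $G_N,\tilde G_N,G_{N'},\tilde G_{N'}$. Reveal the signs up to $y_N$ in the first pair of walks and up to $\tilde y_N$ in the second. This determines $H_N$. We bound the conditional probability of $H_{N'}$ using (1).

Suppose $d\le9\sqrt{N'}$. Since $y_{N'}\ge y_N+d/2$, the interval $(x_{N'},y_{N'}]$ contains at least $\min\{\Phi,\sqrt{N'}/2\}\ge\min\{\Phi,d/18\}$ unrevealed signs. The same holds with tildes. So the last two equations of (3) hold for $N'$ with probability at most
$$(1+\min\{\Phi,d/18\})^{-1/2}\,(1+\min\{\tilde\Phi,d/18\})^{-1/2}.$$

Suppose instead $d>9\sqrt{N'}$. Then $x_{N'}>y_N+d/3$, and likewise with tildes. The three equations for $N'$ involve disjoint sets of at least $\Phi$, $\sqrt{N'}/2$ and $\sqrt{N'}/2$ unrevealed signs. They hold with probability $O((1+\Phi)^{-1/2}N'^{-1/2})$.

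Both bounds have expectation $O(1/d)$. Multiplying by the uniform bound of Lemma 4.2 proves the claim. ∎

*Proof of Theorem 4.1.* Let $n\le3$. The differences $L^k_t-L^1_t$ form a mean-zero walk with bounded steps in dimension at most two, which is recurrent. So almost surely all $L^k_t$ coincide at some time $t\ge1$. For every $m\ge t+2$ this is a fault, and even the votes do not identify the axis.

Let $n=4$. The lemma of Kochen & Stone (1964) says that if $\sum_N\mathbb P(H_N)=\infty$, then
$$\mathbb P(H_N\text{ infinitely often})\ge\limsup_{M\to\infty}\frac{\big(\sum_{N\le M}\mathbb P(H_N)\big)^2}{\sum_{N,N'\le M}\mathbb P(H_N\cap H_{N'})}.$$
By Lemmas 4.2 and 4.3, the numerator is $\Omega(\log^2M)$ and the denominator is $O(\log^2M)$. The event on the left is unchanged if we permute finitely many time steps in all four walks simultaneously. By the Hewitt–Savage zero–one law, it has probability $1$.

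Suppose $H_N$ holds and $m>N+3\sqrt N$. Let $D$ be the common value in (3), and put $a=a_{(N+D)/2}$ and $b=b_{(N-D)/2}$. At time $x_N$, walk 1 removes $a$ and walk 2 removes $b$. At time $y_N$, walk 1 removes $b$ and walk 2 removes $a$. Walks 3 and 4 do the same at times $\tilde x_N$ and $\tilde y_N$. Thus $a$ and $b$ have equal rows, and exchanging them gives another compatible axis. Almost surely this happens for all large $m$. ∎

**Remark 4.4.** For $n=4$, even guessing fails. If $\lhd$ is uniformly random, its posterior distribution is invariant under permutations of candidates with equal rows. The proof gives an unbounded number of such pairs as $m\to\infty$, so the success probability of any guess tends to $0$.

### 4.2. Five Votes Are Enough

**Theorem 4.5.** *For every $n\ge5$ there is an $\eta_n>0$ such that $\varepsilon(n,m)\le1-\eta_n$ for all $m\ge4$.*

For $n=5$, Lemma 3.5 leaves about $\sqrt t$ relevant windows of depth $t$, each balanced with probability $O(t^{-3/2})$. The resulting sum diverges, so we need a further consequence of reversibility.

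**Lemma 4.6.** *Let $(i,j)$ be reversible, with $i,j\ge1$. Suppose that $\mathrm{high}(a_i)<\mathrm{high}(a_{i+1})<\mathrm{low}(z)$ and $\mathrm{high}(b_j)<\mathrm{high}(b_{j+1})<\mathrm{low}(z)$ for some candidate $z$. Then $\mathrm{high}(b_{j+1})>\mathrm{high}(a_i)$ and $\mathrm{high}(a_{i+1})>\mathrm{high}(b_j)$.*

*Proof.* Some compatible axis has $a_i,b_{j+1},a_{i+1},b_j$ in this order. Take a profile on that axis with the same tally. All its votes rank $z$ above these four candidates. On this axis, $b_{j+1}$ lies between $z$ and some $c\in\{a_i,a_{i+1}\}$. Hence every vote ranks $b_{j+1}$ above $c$, and $\mathrm{high}(b_{j+1})>\mathrm{high}(c)\ge\mathrm{high}(a_i)$. The other inequality is symmetric. ∎

In walk $k$, let $\alpha_k^-$ and $\alpha_k$ be the times of the $i$-th and $(i+1)$-st left steps. Let $\beta_k^-$ and $\beta_k$ be the times of the $j$-th and $(j+1)$-st right steps.

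**Lemma 4.7.** *Fix $n\ge5$ and the first $K$ steps of each walk. Let $t=i+j\ge2$ and $\min\{i,j\}\ge K+t/8$. The probability that both of the following hold is $O(t^{-19/12}\log t)$, with a constant depending only on $n$:*

*(B) the multisets $\{\alpha_k:\alpha_k\le t\}$ and $\{\beta_k:\beta_k\le t\}$ coincide;*

*(I) $\max_k\beta_k>\max_k\alpha^-_k$ and $\max_k\alpha_k>\max_k\beta^-_k$.*

*Proof.* Event (B) says that $(i,j)$ is balanced when the walks are run on $2t+2$ candidates. By Lemma 3.5(b), it has probability $O(t^{-3/2})$.

Let $g=\lceil2\log t\rceil$. The gaps $\alpha_k-\alpha_k^-$ and $\beta_k-\beta_k^-$ are geometric, so all are at most $g$ except with probability $O(t^{-2})$. When they are, (I) implies
$$\big|\max_k\alpha_k-\max_k\beta_k\big|\le g.\tag{4}$$

Put $\tau_k=\min\{\alpha_k,\beta_k\}$. Then $\tau_k\le t+1<\max\{\alpha_k,\beta_k\}$. Let $w=t+1-\min_k\tau_k$. By (2), each value of $\tau_k$ has probability $O(t^{-1/2})$. So $\mathbb P(w\le t^{1/6})=O(t^{-n/3})=O(t^{-5/3})$.

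Reveal each walk up to time $\tau_k$. This determines (B) and $w$. Suppose that (B) holds and $w>t^{1/6}$. Let $P$ be the set of walks with $\tau_k=\alpha_k$, and let $Q$ be its complement. By (B), each of $P$ and $Q$ contains a walk with $\tau_k=t+1-w$. Therefore $\max_k\beta_k=\max_{k\in P}\beta_k$ and $\max_k\alpha_k=\max_{k\in Q}\alpha_k$. These two maxima are conditionally independent.

We claim that $\max_k\beta_k$ takes any given value $u$ with conditional probability $O(w^{-1/2})$. For $u>t+1+w/2$, apply (2) to each walk in $P$ after time $\tau_k$. For smaller $u$, take a walk in $P$ with $\tau_k=t+1-w$. It needs $w+1$ more right steps, so its $\beta_k$ has mean $t+w+3$ and variance $2(w+1)$. Chebyshev's inequality gives $\mathbb P(\beta_k\le t+1+w/2)=O(1/w)$, which proves the claim.

Thus (4) has conditional probability $O(gt^{-1/12})$. The total is $O(t^{-2}+t^{-5/3}+gt^{-3/2-1/12})$. ∎

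It remains to exclude shallow windows, which we do by separating one walk from the others at the start.

*Proof of Theorem 4.5.* First, $\varepsilon(n,m)<1$ for each $m$. Indeed, suppose that for $m-1$ steps walk 1 goes left and all other walks go right. For any window $(i,j)$, take $r=\min\{i,j\}+1\le i+j$. Then $Z(a_{i+1},r)\in\{0,1\}$ and $Z(b_{j+1},r)\in\{0,n-1\}$, and they are not both zero. So no window is balanced. We may therefore assume that $m$ is large.

Choose a large integer $M$, put $K=2\lceil M^{0.52}\rceil$, and let $m$ be large in terms of $M$. Condition on the event that walk 1 begins with $K$ left steps and the others begin with $K$ right steps. This event has probability $2^{-nK}$. By Theorem 3.3, it suffices to show that a reversible window now exists with probability at most $1/2$.

For $r\ge K$, the conditional mean of $L^k_r$ is $(r+K)/2$ if $k=1$ and $(r-K)/2$ otherwise. Call the walks *regular* if every $L^k_r$ is within $\max\{r,M\}^{0.51}$ of its mean. By Hoeffding's inequality, this has probability tending to $1$ as $M\to\infty$. For regular walks, the deviations up to time $M$ are at most $K/10$, and $|L^k_r-r/2|\le r^{0.53}$ for $r>M$. We bound the probability that the walks are regular and a window is reversible in three ranges of depth.

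**Case 1: $t\le M$.** Since $m>2M$, for $r\le t$ we have
$$Z(a_{i+1},r)=\#\{k:L_r^k>i\},\qquad Z(b_{j+1},r)=\#\{k:R_r^k>j\}.$$
Balance at $r=t$ requires equally many walks with $L^k_t>i$ and with $L^k_t<i$. This is impossible if $t\le K$. If $t>K$, it forces $|i-(t-K)/2|\le K/10$. But then, at $r=t-K/2$,
$$L^1_r\ge\frac r2>i\qquad\text{and}\qquad R^k_r\le\frac{r+K}2+\frac K{10}<j\quad\text{for all }k.$$
So $Z(a_{i+1},r)>0=Z(b_{j+1},r)$. Hence no window in this range is balanced.

For $t>M$, Lemma 3.5(a) lets us restrict attention to the $O(t^{0.53})$ windows with $|i-t/2|\le t^{0.53}$. All of them satisfy $\min\{i,j\}\ge K+t/8$.

**Case 2: $M<t\le m-m^{0.9}$.** At time $\lfloor m-m^{0.8}\rfloor$, every regular walk has made more than $\max\{i,j\}$ and fewer than $m/2-1$ steps in each direction. So it has removed $a_i,a_{i+1},b_j,b_{j+1}$, at times $\alpha_k^-,\alpha_k,\beta_k^-,\beta_k$, and has not removed $z=a_{\lceil m/2\rceil}$. By Lemma 4.6, a reversible window satisfies (B) and (I). By Lemma 4.7, this range contributes
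$$O\Big(\sum_{t>M}t^{0.53-19/12}\log t\Big)=O(M^{-0.05}).$$

**Case 3: $t>m-m^{0.9}$.** By Lemma 3.5(b), this range contributes $O(m^{0.9+0.53-1.5})=O(m^{-0.07})$.

The total is below $1/2$ once $M$, and then $m$, is large enough. ∎

## 5. Identification with High Probability

**Theorem 5.1.** *There are absolute constants $\gamma,\Gamma>0$ such that, for all $n\ge5$ and $m\ge4$,*
$$n^{-\Gamma\min\{m,\log n\}}\le\varepsilon(n,m)\le n^{-\gamma\min\{m,\log n\}}.$$

For $n\le4$, all votes rank the same candidate last with probability at least $1/8$, which is a fault. Solving for $n$ therefore gives the following.

**Corollary 5.2.** *For $m\ge4$ and $0<\delta<1/8$, the least $n$ with $\varepsilon(n,m)\le\delta$ satisfies*
$$\log n=\Theta\Big(\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}m\Big).$$

### 5.1. The Lower Bound

**Proposition 5.3.** *For $n\ge5$ and $\ell=\min\{m,\lceil4\log n\rceil\}$, we have $\varepsilon(n,m)\ge\frac1{64}(n+1)^{-\ell}$.*

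*Proof.* Take two disjoint groups of $\lfloor n/2\rfloor$ votes. In the tally of each group, subtract the row of $b_2$ from the row of $a_2$, obtaining vectors $\Delta$ and $\Delta'$. These are independent and identically distributed. Reflecting the axis shows that their law is symmetric.

If $\ell<m$, a vote gives $a_2$ a height above $\ell$ with probability at most $(\ell+1)2^{-\ell}$, and likewise for $b_2$. So with probability at least $1/2$, the vector $\Delta$ is supported on the lowest $\ell$ heights. There are at most $(n+1)^\ell$ such vectors. By Cauchy–Schwarz,
$$\mathbb P(\Delta+\Delta'=0)=\sum_u\mathbb P(\Delta=u)^2\ge\tfrac14(n+1)^{-\ell}.$$

When $\Delta+\Delta'=0$, exchanging $a_2$ and $b_2$ in these votes preserves the tally. It makes them single-peaked on the axis $\lhd'$ obtained by the same exchange. If $n$ is odd, then with probability at least $1/16$ the remaining vote gives $a_1,b_1,a_2,b_2$ heights $1,2,3,4$. Such a vote is also single-peaked on $\lhd'$. ∎

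### 5.2. The Upper Bound

In the next three lemmas, $n$ is at least a sufficiently large absolute constant $n_0$.

**Lemma 5.4.** *Let $d$ be an integer with $1\le d\le\min\{\lceil t/4\rceil,(\log n)/72\}$. A window of depth $t$ is balanced with probability at most $n^{-d/4}$.*

*Proof.* By symmetry, let the window be $(i,j)$ with $i\le j$. Put $J=\{r:i<r\le t,\ r\equiv t\pmod2\}$, so that $|J|=\lceil j/2\rceil\ge d$. Call a walk *active at* $r\in J$ if $L_{r-1}=i$ and exactly one of steps $r,r+1$ is left. A walk is active at most once. Let $N_r$ be the number of walks active at $r$.

Reveal everything except the order of the two steps in each active pair. These orders are independent and fair. For $r\in J$, only the pairs active at $r$ affect $Z(a_{i+1},r)-Z(b_{j+1},r)$. Each contributes $1$ if its left step comes first and $0$ otherwise. By (1), the conditional probability of balance is at most
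$$\prod_{r\in J}(1+N_r)^{-1/2}.\tag{5}$$

A walk is active at $r$ with probability $\pi_r=\frac12\mathbb P(\mathrm{Bin}(r-1)=i)$. We claim that $J$ has $d$ disjoint subsets, each of $\pi$-mass at least $2^{-18d}$.

If $i<16d$, use the $d$ smallest elements of $J$ as singletons. They are at most $18d$, and $\pi_r\ge2^{-r}$.

Otherwise let $\ell=\lceil\sqrt i/d\rceil$, so that $2d\ell\le2(\sqrt i+d)\le5i/8$. For $0\le k\le5i/8$,
$$\frac{\mathbb P(\mathrm{Bin}(2i-k-1)=i)}{\mathbb P(\mathrm{Bin}(2i-k)=i)}=1-\frac k{2i-k}\ge e^{-2k/i}.$$
With (1), this gives $\mathbb P(\mathrm{Bin}(2i-k)=i)\ge e^{-k^2/i}/(2\sqrt i)$. For $k\le2d\ell$ we have $k^2/i\le8+d/2$. Split the $d\ell$ elements of $J\cap(2i-2d\ell,2i]$ into $d$ sets of size $\ell$. Each has mass at least $e^{-8-d/2}/(4d)\ge2^{-18d}$, which proves the claim.

Now $2^{-18d}\ge n^{-1/4}$. By the Chernoff bound, except with probability $de^{-n^{3/4}/8}$, each of the $d$ sets has $\sum N_r\ge n^{3/4}/2$. In that case (5) is at most $(n^{3/4}/2)^{-d/2}$. The sum of these two bounds is at most $n^{-d/4}$. ∎

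**Lemma 5.5.** *For $t_0\ge1$, the probability that some window of depth at least $t_0$ is balanced is at most $n^{-\Omega(\min\{t_0,\log n\})}$.*

*Proof.* There are at most $t+1$ windows of depth $t$. By Lemma 5.4, those with $t_0\le t\le n^5$ contribute at most
$$\sum_{t_0\le t\le n^5}(t+1)\Big(n^{-t/16}+n^{-\lfloor(\log n)/72\rfloor/4}\Big)\le n^{-t_0/17}+n^{-\Omega(\log n)}.$$

Let $t>n^5$. If $\min\{i,j\}<t/8$, Lemma 3.5(a) and Hoeffding's inequality bound the probability of balance by $2ne^{-t/4}$. Otherwise Lemma 3.5(b) bounds it by $(6n^2/\sqrt t)^{n/2}\le t^{-n/40}$. Together these windows contribute at most $e^{-n}$. ∎

Taking $t_0=1$ shows that the algorithm of Proposition 3.4 succeeds with probability $1-n^{-\Omega(1)}$. To match the lower bound, we show that a shallow reversible window forces many further coincidences.

**Lemma 5.6.** *Let $T=\lfloor\min\{m/2,(\log n)/4\}\rfloor$, and suppose $T\ge4$. The probability that some window of depth at most $T/2$ is reversible is at most $n^{-\Omega(T)}$.*

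*Proof.* Call a time $r\le T$ *populated* if each value in $\{0,\dots,r\}$ equals $L^k_r$ for at least $n^{3/4}/2$ walks. Each value has probability at least $2^{-T}\ge n^{-1/4}$. So all times $0\le r\le T$ are populated except with probability $(T+1)^2e^{-n^{3/4}/8}$. Call $r\in[T]$ a *tie* if $Z(a_k,r)=Z(b_k,r)$ for some $k\le r$.

Suppose that all these times are populated and that $\lhd'$ witnesses the reversibility of a window of depth $t\le T/2$. For $k\le T$, the candidates with $\mathrm{low}=k$ are exactly $a_k$ and $b_k$. By Lemma 3.1(c), $\lhd'$ either keeps them in their places or exchanges them. Put $\sigma_k=0$ or $\sigma_k=1$ accordingly. Then $\sigma_1=0$, and $\sigma_k=1$ for some $k\le t+1$.

If $\sigma_1\cdots\sigma_r$ and $\sigma_1\cdots\sigma_{r+1}$ are both palindromes, then $\sigma_k=\sigma_{r+1-k}=\sigma_{k+1}$ for all $k\le r$. This is impossible for $r>t$. Hence at least $\lfloor T/4\rfloor$ of the prefixes of length $r\le T$ are not palindromes.

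For such an $r$, choose $k+l=r+1$ with $\sigma_k=1$ and $\sigma_l=0$. The residue class of $k$ modulo $m-r$ consists of the places $k$ and $m+1-l$. Lemma 3.1(b) for the two axes gives
$$Z(b_k,r)+Z(b_l,r)=n=Z(a_k,r)+Z(b_l,r).$$
So $r$ is a tie.

We now bound the probability of this many ties. Condition on the first $r-1$ steps, and suppose $r-1$ is populated. Fix $k\le r$, and reveal step $r$ of the walks with $L_{r-1}\ne k-1$. Then $Z(a_k,r)-Z(b_k,r)$ is a strictly increasing function of the number of remaining walks that go left. By (1) and a union bound over $k$, time $r$ is a tie with conditional probability at most $T(n^{3/4}/2)^{-1/2}\le n^{-1/3}$.

Consequently, all times are populated and at least $\lfloor T/4\rfloor$ are ties with probability at most $2^Tn^{-\lfloor T/4\rfloor/3}=n^{-\Omega(T)}$. ∎

*Proof of Theorem 5.1.* The lower bound is Proposition 5.3. For the upper bound, first let $n\ge n_0$, and note that $T=\Theta(\min\{m,\log n\})$. By Theorem 3.3, failure requires a reversible window. If $T<4$, use Lemma 5.5 with $t_0=1$. Otherwise combine Lemma 5.6 with Lemma 5.5 for $t_0=\lceil T/2\rceil$. The finitely many values $5\le n<n_0$ are covered by Theorem 4.5 after decreasing $\gamma$. ∎

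## 6. Recognizing Arbitrary Tallies

Proposition 3.4 assumes that there is no balanced window. We now show that such windows can encode a hard problem.

**Theorem 6.1.** *Deciding whether a tally, written in unary, has a compatible axis is NP-complete. It is also NP-hard to decide whether a frequency matrix is realized by some single-peaked profile.*

*Proof.* For membership in NP, guess the axis and the profile.

We reduce from Positive 2-in-4-SAT. An instance has $p$ variables and $q$ clauses, each listing four variables. It asks for an assignment of signs under which every clause sums to zero. The relation "exactly two of four" contains neither constant tuple and is not closed under conjunction, disjunction, majority or ternary parity. The problem is therefore NP-complete by the dichotomy theorem of Schaefer (1978).

**Constraints.** Put $m=32pq$. Give occurrence $e\in\{0,1,2,3\}$ of clause $h\in[q]$ the index $2h+2qe$. Give variable $u\in[p]$ the index $16qu$. These indices are distinct, even and at most $m/2$. We impose linear constraints on signs $\sigma_1,\dots,\sigma_{m/2}$, and assign a modulus to each constraint.

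- For each clause, the signs of its four occurrences sum to zero. The modulus is $2q$.
- For each occurrence $k$ of variable $u$, we require $\sigma_k-\sigma_{16qu}=0$. The modulus is $16qu-k$.

The constraints are satisfiable exactly when the formula is. Every modulus is even and at most $m/2-2$. The indices of a constraint lie in one residue class of its modulus, and no two constraints share both modulus and class. Let $\lambda(k,s)$ be the coefficient of $\sigma_k$ in the constraint of modulus $s$ that contains it, or $0$ if there is none.

**The tally.** For distinct places $x,y$, choose a vote $v_{x,y}$, single-peaked on $\lhd$, that ranks the candidates strictly between $a_x$ and $a_y$ first, then $a_x$, then $a_y$. Choose $v_{x,y}$ and $v_{y,x}$ to differ only in the order of these two candidates.

Let $V_0$ consist of two copies of every $v_{x,y}$, the vote $a_1\succ\dots\succ a_m$, and the mirror images of all these votes. It has $O(m^2)$ votes, and its scores satisfy $Y_0(a_k,s)=Y_0(b_k,s)$. Every candidate occupies each of the top $m/2$ positions at least twice. Define $X$ by
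$$Y(a_k,s)=Y_0(a_k,s)+\lambda(k,s),\qquad Y(b_k,s)=Y_0(b_k,s)-\lambda(k,s)\qquad(k\le m/2).$$
This changes only counts for the top $m/2$ positions, each by at most $2$, and it preserves all row and column sums. So $X$ is a nonnegative integer matrix with equal line sums. It is thus a sum of permutation matrices, that is, a tally. Moreover, $\mathrm{low}(a_k)=\mathrm{low}(b_k)=k$ for $k\le m/2$.

For a sign vector $\sigma$, let $\lhd_\sigma$ be obtained from $\lhd$ by exchanging $a_k$ and $b_k$ whenever $\sigma_k=-1$. Read along $\lhd_\sigma$, the $s$-approval scores of $X$ differ from those of $V_0$ by a vector $f_s$ with
$$f_s(k)=\sigma_k\lambda(k,s),\qquad f_s(m+1-k)=-\sigma_k\lambda(k,s)\qquad(k\le m/2).$$
All moduli and indices are even, while the mirrored indices are odd. So the sum of $f_s$ over a residue class is either identically zero or, up to sign, the left side of one constraint. Every constraint occurs in this way.

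**Correctness.** Suppose an axis is compatible with $X$. By Lemma 3.1(c), it equals $\lhd_\sigma$ for some $\sigma$. By Lemma 3.1(b), every $f_s$ sums to zero on every residue class modulo $s$. So $\sigma$ satisfies the constraints. This argument applies equally to any tally proportional to $X$, which covers frequency matrices.

Conversely, suppose $\sigma$ satisfies the constraints. On each residue class, $f_s$ has at most four nonzero entries. They are $\pm1$ and sum to zero. Taking partial sums, we can write
$$f_s=\sum_{x\le m-s}\mu_{x,s}(\mathbf e_x-\mathbf e_{x+s})$$
with unit vectors $\mathbf e_x$ and integers $|\mu_{x,s}|\le2$. Replacing a copy of $v_{x+s,x}$ by $v_{x,x+s}$ adds $\mathbf e_x-\mathbf e_{x+s}$ to the $s$-approval scores and changes no other scores. The opposite replacement subtracts it. The profile $V_0$ has enough copies for all the required replacements. Make them, and then rename the candidates according to $\sigma$. The result is single-peaked on $\lhd_\sigma$ and has tally $X$. ∎

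## 7. Conclusion and Open Problems

Under the uniform single-peaked distribution, a random tally can identify the axis although its expectation cannot. We have shown that the critical number of votes is five, and we have determined the failure probability up to a constant factor in the exponent.

Theorem 3.3 holds for every profile, so it may also be useful for the skewed and random peak distributions studied by Kraiczy & Elkind (2022). Their critical numbers of votes for tallies remain open. On the algorithmic side, our guarantee of $1-n^{-\Omega(1)}$ is weaker than the identification bound, and we have not shown that a polynomial-time algorithm attains the latter. Finally, our arguments use exact counts. It would be interesting to know how much rounding a published tally can undergo before the axis is lost.

## References

Boehmer, N., Bredereck, R., Elkind, E., Faliszewski, P., and Szufa, S. Expected frequency matrices of elections: Computation, geometry, and preference learning. *NeurIPS*, 2022.

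Boehmer, N., Cai, J.-Y., Faliszewski, P., Fan, A. Z., Janeczko, Ł., Kaczmarczyk, A., and Wąs, T. Properties of position matrices and their elections. *AAAI*, 2023.

Doignon, J.-P. and Falmagne, J.-C. A polynomial time algorithm for unidimensional unfolding representations. *Journal of Algorithms*, 16, 1994.

Escoffier, B., Lang, J., and Öztürk, M. Single-peaked consistency and its complexity. *ECAI*, 2008.

Kochen, S. and Stone, C. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8, 1964.

Kraiczy, S. and Elkind, E. Exact learning of preference structure: Single-peaked preferences and beyond. *ICML*, 2022.

Schaefer, T. J. The complexity of satisfiability problems. *STOC*, 1978.

Spanjaard, O. and Weng, P. Single-peakedness based on the net preference matrix: Characterization and algorithms. *COMSOC*, 2016.

Szufa, S., Faliszewski, P., Skowron, P., Slinko, A., and Talmon, N. Drawing a map of elections in the space of statistical cultures. *AAMAS*, 2020.

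Walsh, T. Generating single peaked votes. arXiv:1503.02766, 2015.
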